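# Adaptive Boresight Alignment with Safety and Accuracy Constraints: A Counterexample and a Short Stability Proof for a Corrected Controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper re-examines the stability theorem of Lei et al. for spacecraft boresight alignment under forbidden pointing zones, an angular velocity limit and a performance envelope. The theorem is false as printed. A singular control term can hold the spacecraft away from its target, and a rapidly decaying envelope can be incompatible with the velocity limit. We delete the singular term, let the envelope pause instead of expand, and add one term to the filter gain. We then recover the conclusions of the theorem for the same plant: a rigid body with unknown diagonal inertia, no disturbance and no torque limit. For all positive gains, all admissible initial states and all initial estimates, the constraints hold for all time. The boresight converges to the target unless it approaches undesired critical points of the potential, a case that the original work sets aside. The target is asymptotically stable for small initial pointing, velocity and estimation errors. The proof uses one Lyapunov inequality and the invariance principle, without dynamic scaling.

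## I. INTRODUCTION

An imaging spacecraft must turn its sensor toward a target accurately, while avoiding bright objects and limiting its rotation rate. Lei, Meng, Wang, Wang, Sun and Wang [1] treat these requirements together when the inertia is unknown. Their Theorem 1 asserts that the resulting closed loop is asymptotically stable and respects all three constraints.

Safety is handled in [1] by an Artificial Potential Field (APF). Such potentials can have undesired critical points, which [1, Sec. III-B] expressly leaves out of consideration. Almost global results have since been obtained for different control laws [2], [3].

Accuracy is handled by Prescribed Performance Control (PPC), in which the error must stay below an envelope. The switched envelope of [1], introduced in an earlier form in [4], is relaxed when it conflicts with safety. Envelopes that yield to other constraints also appear in funnel control [5], [6].

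The unknown inertia is handled by Immersion-and-Invariance (I&I) adaptation [7]. The design requires a velocity filter, whose error is commonly absorbed by dynamic scaling [8]. The proof in [1] uses a bounded scaling factor, following [9]; see also [10]. A filter-based I&I design in the input-to-state stability framework is given in [11].

Our aim is a simpler proof of [1, Theorem 1]. The statement turns out to be false for the printed controller, so **the theorem proved here concerns a corrected controller**. We know of no earlier correction or alternative proof. The contributions are as follows.

1) We recover the conclusions of [1, Theorem 1] after three local changes to the controller (Theorem 1). The plant, potential, barrier functions and I&I structure are retained. The scaling factor and both gain inequalities of the original proof disappear.

2) We show that the printed statement fails in both its convergence claim and its constraint claim (Proposition 1).

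3) Under an explicit bound on the initial estimation error, the change to the filter is unnecessary. Under the same bound, the error model of [1] respects the constraints for as long as it avoids its singularities (Corollary 1).

The proof follows the classical energy and invariance argument for attitude control [12], and the added filter term is a form of nonlinear damping [13].

**Notation.** The symbol $\|\cdot\|$ is the Euclidean or induced norm. For $v\in\mathbb R^3$, $v^\times$ is the cross-product matrix and $\operatorname{diag}(v)$ is the diagonal matrix with entries $v_i$. Time starts at $0$. References to [1] follow its arXiv version.

## II. PROBLEM FORMULATION

### A. Reduced-Attitude System

**Assumption 1.** The inertia is $J=\operatorname{diag}(\theta)$, where $\theta$ is constant and unknown, and $j\triangleq\min_i\theta_i>0$.

Let $A\in SO(3)$ map inertial coordinates to body coordinates. With angular velocity $\omega$ and torque $u$,

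$$\dot A=-\omega^\times A,\qquad J\dot\omega=\phi(\omega)\theta+u,\qquad \phi(\omega)\triangleq-\omega^\times\operatorname{diag}(\omega).\tag{1}$$

Let the unit vectors $B$ and $r$ be the body-fixed boresight and the inertially fixed target. The pointing error $x\triangleq1-B^{\mathrm T}Ar$ satisfies

$$\dot x=a^{\mathrm T}\omega,\qquad a\triangleq(Ar)^\times B,\qquad \|a\|^2=x(2-x).\tag{2}$$

### B. Constraints

Let $f^1,\dots,f^m$, with $m\ge1$, be the forbidden directions, and put $\gamma_N\triangleq B^{\mathrm T}Af^N$. Let $\rho$ be the performance envelope, with $\rho(0)>\rho_\infty>0$. A state is *admissible* if

$$\gamma_N<P_1^N\ \text{ for all }N,\qquad |\omega_i|<M\ \text{ for all }i,\qquad \varepsilon\triangleq x/\rho<1.\tag{3}$$

Here $P_1^N$ is the cosine of the half-angle of the $N$-th forbidden cone. As in [1], the target lies outside every cone, that is, $r^{\mathrm T}f^N<P_1^N$.

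### C. Control Problem Statement

The controller must preserve (3) and make the target *asymptotically stable*. We use this term in the sense customary in adaptive control. For a given $\rho(0)$, the pointing, velocity and estimator errors stay arbitrarily small if they start small enough, and then $x\to0$ and $\omega\to0$. Convergence of the inertia estimate to $\theta$ is not required, either here or in [1].

## III. APF-PPC CONTROL SCHEME

### A. Potential and Barrier Functions

All gains below are positive. Given thresholds $P_0^N<P_1^N$, the repulsion field of [1] is

$$U_r=\sum_{N=1}^m h_N(\gamma_N),\qquad h_N(\gamma)=1-k_r+k_r\sec\frac{\pi\max(\gamma-P_0^N,0)}{2(P_1^N-P_0^N)}.$$

Each $h_N$ is at least $1$, has a locally Lipschitz derivative, and tends to infinity as $\gamma\uparrow P_1^N$. We collect the potential and the two barriers of [1] into the energy

$$H=k_axU_r+V_\omega+V_B,\qquad V_\omega=\frac{k_\omega}{2}\sum_{i=1}^3\ln\frac{M^2}{M^2-\omega_i^2},\qquad V_B=k_B\ln\frac1{1-\varepsilon}.\tag{4}$$

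Let $R$ be diagonal with $R_{ii}=k_\omega/(M^2-\omega_i^2)$. Let $G_r=-\sum_Nh_N'(\gamma_N)(Af^N)^\times B$, so that $\dot U_r=G_r^{\mathrm T}\omega$. The chain rule gives

$$\dot H=\omega^{\mathrm T}(R\dot\omega+G)-\delta,\tag{5}$$

where

$$G\triangleq\Big(k_aU_r+\frac{k_B}{\rho-x}\Big)a+k_axG_r,\qquad \delta\triangleq\frac{k_B\varepsilon}{1-\varepsilon}\,\frac{\dot\rho}{\rho}.\tag{6}$$

This corrects a sign misprint in the repulsive term of [1, (14)]. Two properties will be needed.

**(P1)** For $\rho\in[\rho_\infty,\rho(0)]$, each sublevel set of $H$ is a compact set of admissible states $(A,\omega,\rho)$. Indeed, $H\to\infty$ at every boundary in (3). At a cone boundary, this holds because $x$ is bounded away from zero there. Moreover, $H\ge k_ax+k_\omega\|\omega\|^2/(2M^2)$.

**(P2)** There is $x_*>0$, independent of $\rho$, such that $G\ne0$ at every admissible state with $0<x<x_*$. Indeed, $G_r$ is bounded for small $x$, and (2) and (6) give
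$$\|G\|\ge k_a\big(\sqrt{x(2-x)}-x\|G_r\|\big).$$

### B. Performance Function Design

The envelope is governed by a monitor $\Omega\in[0,1]$, a locally Lipschitz function of $(\gamma_1,\dots,\gamma_m,\omega,\varepsilon)$. We require only that, for some $S\in(0,1)$,

$$\Omega=1\ \text{ if }\varepsilon\ge S,\qquad \Omega<1\ \text{ if }x=0\text{ and }\omega=0.\tag{7}$$

The maximum of the constraint indicators of [1] has these properties under the parameter rules given there. So does its clipped soft maximum, when the sharpness parameter exceeds $\ln(m+4)$.

The envelope of [1] obeys

$$\dot\rho=-k_\rho(\rho-\rho_\infty)(1-\Omega_\rho\Omega)+\Omega_\rho\Omega\,\rho\,\dot x/x.\tag{8}$$

Here $\Omega_\rho\in[0,1]$ is a smooth function of $\rho$ that vanishes below a threshold $S_\rho>\rho_\infty$. We delete the last term and the factor $\Omega_\rho$:

$$\dot\rho=-k_\rho(\rho-\rho_\infty)(1-\Omega).\tag{9}$$

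Thus $\rho$ is nonincreasing and stays in $[\rho_\infty,\rho(0)]$. When $\Omega=1$, law (9) freezes $\rho$, whereas (8) was designed to freeze $\varepsilon$.

## IV. ADAPTIVE I&I-BASED CONTROLLER DESIGN

### A. Controller Derivation

The nominal acceleration of [1] is

$$u_n=-R^{-1}G-KR\omega+\delta R^{-1}\omega/\|\omega\|^2.\tag{10}$$

We delete its singular term:

$$u_n=-R^{-1}G-KR\omega.\tag{11}$$

Let $\hat\omega$ be a filtered velocity, and define

$$e=\hat\omega-\omega,\qquad \Psi=\phi(\omega)-\operatorname{diag}(u_n),\qquad \hat\Psi=\phi(\hat\omega)-\operatorname{diag}(u_n).$$

In $\phi(\hat\omega)$ both occurrences of the velocity are filtered, as the text of [1] prescribes. Define $b(\omega,\hat\omega,G)\in\mathbb R^3$ by

$$b_i=\big(\phi(\hat\omega)^{\mathrm T}\omega\big)_i+\frac{M^2\omega_i-\omega_i^3/3}{k_\omega}\,G_i+\frac{Kk_\omega}{2}\ln R_{ii}.$$

Direct differentiation gives $\partial b/\partial\omega=\hat\Psi^{\mathrm T}$. The torque and the inertia estimate $\vartheta$ are

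$$u=-\Psi\vartheta,\qquad \vartheta=\hat\theta+Cb,\qquad \dot{\hat\theta}=-C\Big(\hat\Psi^{\mathrm T}u_n+\frac{\partial b}{\partial\hat\omega}\dot{\hat\omega}+\frac{\partial b}{\partial G}\dot G\Big).\tag{12}$$

The filter starts from $e(0)=0$ and $g(0)=0$, and obeys

$$\dot{\hat\omega}=u_n-ke,\qquad k=K_f+g+n,\qquad \dot g=K_a\|e\|^2.\tag{13}$$

The filter of [1] has $n=0$. Our third and last change is to take

$$n=\ell^2(1+\|\vartheta\|^2),\qquad \ell\triangleq M+\|\hat\omega\|.\tag{14}$$

### B. Implementation and Error Dynamics

Since $G$ is a locally Lipschitz function of $(A,\rho)$, its time derivative is available almost everywhere from $(A,\omega,\rho)$. The controller therefore uses neither $\theta$ nor $\dot\omega$.

Put $z=\vartheta-\theta$, $y=J^{-1}\Psi z$ and $\Delta=\hat\Psi-\Psi$. Equations (1) and (12) give $J\dot\omega=Ju_n-\Psi z$ and $\dot\vartheta=C\hat\Psi^{\mathrm T}(\dot\omega-u_n)$. Hence

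$$\dot\omega=u_n-y,\qquad \dot z=-C(\Psi+\Delta)^{\mathrm T}y,\qquad \dot e=-ke+y.\tag{15}$$

In the variables $(A,\omega,\rho,z,e,g)$, the closed loop is autonomous and locally Lipschitz on the admissible set. Since $\Delta=-e^\times\operatorname{diag}(\omega)-\hat\omega^\times\operatorname{diag}(e)$, on this set we have

$$\|\Delta\|\le\ell\|e\|,\qquad \ell\le3M+\|e\|.\tag{16}$$

## V. STABILITY ANALYSIS

We use LaSalle's principle in the following form [14, Sec. 4.2]. Suppose a solution of a locally Lipschitz autonomous system stays in a compact subset of its domain. Then it approaches its limit set, which is nonempty and invariant. If a $C^1$ function is nonincreasing along the solution, its derivative along the system vanishes on that set.

**Theorem 1.** *Consider system (1) under Assumption 1, with a target outside the forbidden cones and a monitor satisfying (7). Apply the corrected controller (9), (11)–(14) with any positive gains. For every admissible initial state and every initial estimate, the following hold.*

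*1) The solution exists for all $t\ge0$. The state and the torque are bounded, and the constraints (3) hold with margins independent of time.*

*2) The signals $\omega$, $e$, $\Psi z$ and $G$ tend to zero. Either $x\to0$, $\varepsilon\to0$ and $\rho\to\rho_\infty$, or the trajectory approaches the undesired critical set $\{G=0,\ x\ge x_*\}$.*

*Moreover, the target is asymptotically stable in the sense of Section II-C.*

*Proof.* **Step 1: the Lyapunov inequality.** By (5), (11) and (15),

$$\dot H=-K\|R\omega\|^2-(R\omega)^{\mathrm T}y-\delta\le-\frac K2\|R\omega\|^2+\frac1{2K}\|y\|^2-\delta.\tag{17}$$

Put $q=1/(1-S)$. By (7) and (9), $\dot\rho\le0$, with equality unless $\varepsilon<S$. Since $k_B\varepsilon\le V_B\le H$, it follows that $-\delta\le-qH\dot\rho/\rho$. The weight $w\triangleq(\rho/\rho(0))^q$ therefore satisfies

$$\dot wH-w\delta\le0,\qquad (\rho_\infty/\rho(0))^q\le w\le1.\tag{18}$$

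For a constant $\lambda>0$, let $W=\|z\|^2/(2C)+\lambda\|e\|^2/2$. Use (15), (16), and the bound $s\|y\|\le j\|y\|^2/4+s^2/j$ for each cross term. This gives

$$\dot W=-y^{\mathrm T}Jy-y^{\mathrm T}\Delta z+\lambda e^{\mathrm T}y-\lambda k\|e\|^2\le-\frac j2\|y\|^2+\frac Qj\|e\|^2,\tag{19}$$

where $Q\triangleq\ell^2\|z\|^2+\lambda^2-j\lambda k$. For $V\triangleq\frac{jK}{2}wH+W$, inequalities (17)–(19) yield

$$\dot V\le-\frac j4\big(K^2w\|R\omega\|^2+\|y\|^2\big)+\frac Qj\|e\|^2.\tag{20}$$

We apply (20) with two values of $\lambda$.

**Step 2: existence and constraints.** Take $\lambda=(1+\|\theta\|^2)/j$. The Cauchy–Schwarz inequality gives
$$\|z\|^2\le(\|\vartheta\|+\|\theta\|)^2\le(1+\|\theta\|^2)(1+\|\vartheta\|^2).$$
Hence $\ell^2\|z\|^2\le j\lambda n$, and so $Q/j\le\lambda(\lambda/j-g)-\lambda K_f$. The function $V_1\triangleq V+\frac{\lambda}{2K_a}(g-\lambda/j)^2$ then satisfies

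$$\dot V_1\le-\frac j4\big(K^2w\|R\omega\|^2+\|y\|^2\big)-\lambda K_f\|e\|^2.\tag{21}$$

Thus $H$, $z$, $e$ and $g$ are bounded on the maximal interval of existence. By (P1), the solution stays in a compact set of admissible states, so it exists for all time. The torque is continuous on that set, which completes the proof of 1).

**Step 3: convergence.** By (21) and LaSalle's principle, $\omega=y=e=0$ on the limit set. Invariance gives $\dot\omega=0$ there, so $G=0$ by (11) and (15). This proves the four limits in 2).

By (P2), every limit value of $x(t)$ is either $0$ or at least $x_*$. These values form an interval, because $x(t)$ is continuous. Hence either $x\to0$, or the limit set lies in $\{G=0,\ x\ge x_*\}$. In the first case $\varepsilon\le x/\rho_\infty\to0$. Then $\limsup\Omega<1$ by (7), and (9) gives $\rho\to\rho_\infty$.

**Step 4: stability.** Take $\lambda=\lambda_0\triangleq jK_f/2$. Since $k\ge K_f$, (16) gives

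$$Q\le(3M+\|e\|)^2\|z\|^2-\lambda_0^2.\tag{22}$$

Thus $Q<0$ whenever $V$ is small, and by (20) a sufficiently small $V$ never increases. By (P1) and (18), $V$ dominates a positive multiple of $x+\|\omega\|^2+\|z\|^2+\|e\|^2$. Also, $V(0)$ tends to zero with the initial errors. This proves stability. For small enough initial errors, $x(t)\le x_*/2$ for all $t$, so Step 3 gives $x\to0$. ∎

**Remark 1.** The second alternative in 2) cannot be removed. Suppose that $\rho(0)>2$ and that $-r^{\mathrm T}f^N<P_0^N$ for all $N$. A spacecraft at rest and pointing along $-r$ then has $G=0$ and never moves. The alternative is excluded, whatever the estimation error, if $\rho$ ever falls below $x_*$.

**Remark 2.** The weight $w$ takes over the role of the singular term in (10), which was to cancel $\delta$. The term $n$ takes over the role of dynamic scaling. The quantities $w$, $j$ and $\lambda$ occur only in the proof. The conditions $K>1/C$ and $K_f>1/C$ imposed in the proof of [1] are not needed.

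## VI. FURTHER DISCUSSION ON THE ORIGINAL CONTROLLER

### A. Failure of the Printed Statement

Law (10) is undefined at $\omega=0$. The first part of the next result shows that no choice of torque there restores convergence. The second part does not depend on the controller at all.

**Proposition 1.** *Let the envelope obey the original law (8).*

*1) Take any positive gains, any $\rho(0)>\rho_\infty$, and the exact estimate $\vartheta\equiv\theta$. Let $\omega(0)=0$, and let $x(0)>0$ be sufficiently small. Consider an absolutely continuous motion that obeys $u=-\Psi\vartheta$, with (10), at almost every instant where $\omega\ne0$. Then $\omega\equiv0$ and $x\equiv x(0)$.*

*2) Suppose that $\rho(0)<S_\rho$ and $k_\rho(\rho(0)-\rho_\infty)>M\sqrt{6\rho(0)}$. If $\rho(0)-x(0)>0$ is sufficiently small, no torque preserves both the velocity constraint and the envelope constraint.*

*Proof.* 1) Almost everywhere on $\{\omega\ne0\}$ we have $\dot\omega=u_n$, and so
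$$\dot V_\omega=F\triangleq\delta-\omega^{\mathrm T}G-K\|R\omega\|^2.$$
Almost everywhere on $\{\omega=0\}$ we have $\dot V_\omega=0$. The function $F$ is continuous at admissible states with $x>0$.

Suppose that $\omega=0$ on $[0,t_1]$ for some $t_1\ge0$. At $t_1$ we have $x=x(0)>0$, $\dot x=0$ and $\rho>\rho_\infty$. Also $\Omega<1$, by (7) and continuity, since $x(0)$ and $\varepsilon\le x(0)/\rho_\infty$ are small. Hence $\dot\rho<0$ and $F=\delta<0$ at $t_1$. Thus $V_\omega$ cannot increase from zero on some interval beyond $t_1$. The interval of rest therefore has no finite right endpoint.

2) Below $S_\rho$, law (8) reduces to $\dot\rho=-k_\rho(\rho-\rho_\infty)$, independently of the motion. While both constraints hold, (2) gives
$$|\dot x|\le\sqrt{2\rho(0)}\cdot\sqrt3M=M\sqrt{6\rho(0)}.$$
So there are $c,\tau>0$, independent of $x(0)$ and of the torque, such that $\frac{d}{dt}(\rho-x)\le-c$ on $[0,\tau]$ as long as the constraints hold. If $\rho(0)-x(0)<c\tau$, one of them fails by time $\tau$. ∎

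The exact estimate in part 1) is the equilibrium $z=0$ of the estimator error equation. Hence the target is not even locally attractive. Excluding initial states at rest does not help. Near such a state $F$ is bounded above by a negative constant, so a sufficiently small nonzero velocity is driven to zero in finite time.

For part 2), take the values $M=0.0524$, $\rho_\infty=10^{-4}$ and $S_\rho=1.1\times10^{-3}$ from [1], together with $\rho(0)=10^{-3}$ and $k_\rho=5$. This decay rate exceeds the one simulated in [1], but the theorem there places no restriction on it.

The proof in [1] reaches convergence by concluding from Barbalat's lemma that its Lyapunov function tends to zero. That lemma can give this conclusion only for the derivative. The simulations in [1] start from rest, where (10) is undefined, and Proposition 1 does not contradict numerical results for a regularized law.

### B. What Holds with the Original Filter

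The analysis in [1] also starts from the error equations (15), with (8), (10) and $n=0$. We call this system the *error model of [1]* and take it as given. The regulation function printed in [1] does not produce it exactly, since its $\ln\|\omega\|^2$ term has off-diagonal derivatives.

**Corollary 1.** *Let $n=0$, let the initial state be admissible, and suppose that*

$$\kappa\triangleq\|z(0)\|\Big(3M+\frac{\|z(0)\|}{\sqrt{C\lambda_0}}\Big)<\lambda_0=\frac{jK_f}{2}.\tag{23}$$

*1) With (9) and (11), all conclusions of Theorem 1 remain true.*

*2) Along any solution of the error model of [1], on any interval $[0,T)$ where $\omega\ne0$ and $x\ne0$,*
$$H(t)\le H(0)+\frac{\|z(0)\|^2}{2CjK}.$$
*In particular, (3) holds on that interval with margins independent of $T$.*

*Proof.* Take $\lambda=\lambda_0$. Inequalities (19) and (22) do not depend on the form of $u_n$ or $\dot\rho$. Where $W\le W(0)$, we have $\|z\|\le\|z(0)\|$ and $\|e\|\le\|z(0)\|/\sqrt{C\lambda_0}$, so $Q\le\kappa^2-\lambda_0^2<0$. By (22), $Q$ remains negative on a slightly larger sublevel set. Hence $W$ never increases, and the bound on $Q$ holds throughout.

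Integrating (19) now shows that $g=K_a\int\|e\|^2$ is bounded and that $\int\|y\|^2\le\|z(0)\|^2/(Cj)$. For 1), the proof of Theorem 1 applies with $V$ and (20) in place of $V_1$ and (21). For 2), the singular term in (10) cancels $\delta$ in (17). Thus $\dot H\le\|y\|^2/(2K)$, and integration gives the bound. ∎

The simulations of [1] use $\theta=(2,2.9,2.3)$, $K_f=30$, $C=0.05$ and $M=0.0524$. For these values, (23) holds whenever $\|z(0)\|\le5.9$. This includes the initial estimate $\vartheta(0)=0$, for which $\|z(0)\|\approx4.21$.

The proof in [1] also needs a smallness condition, which it does not state. Its scaling variable exists only while $\frac{C}{2j}\int_0^t\|\Delta\|^2$ stays below a constant smaller than $1$. We do not know whether (23) can be dropped when $n=0$.

## VII. CONCLUSION

This paper showed that the stability theorem of [1] fails as printed, and proved its conclusions for a corrected controller under the same plant assumptions. The constraints hold from every admissible initial state, and the target is locally asymptotically stable. The boresight converges to the target unless it approaches undesired critical points. The proof is short because an envelope that pauses near its boundary injects energy at a rate that the weight $\rho^q$ absorbs. The price is that the envelope no longer expands. Whether an expanding envelope admits an equally short analysis is left open, as are disturbances and torque saturation.
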